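# A direct proof of the approximate strong subdifferential calculus rules for convex set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the sum and composition rules of Echchaabaoui and Laghdir for the approximate strong subdifferential of cone-convex set-valued mappings. The values lie in an order complete topological vector space with a normal cone, one mapping is connected at a suitable point, and the outer mapping of a composition is nondecreasing. The only outside result used is Zorn's lemma. It provides a maximal convex set, from which one infimum gives the required operator; one supremum then divides the error. The cone need not be closed, have interior points or define a lattice.

**Keywords.** Approximate strong subdifferential, Convex set-valued mappings, Maximal convex sets, Optimality conditions.

## 1 Introduction

Calculus rules for approximate subdifferentials turn approximate minimality into conditions on the separate data of a problem. For single-valued convex operators, such rules go back to Kutateladze [2] and Théra [3]; the scalar theory is surveyed in [4]. Echchaabaoui and Laghdir [1] carried them over to set-valued mappings with values in a normal order complete locally convex lattice $(Y,K)$, where $K$ is closed and has interior points. Their main theorem [1, Theorem 3.3] states that if $G_1,G_2$ are $K$-convex and $G_1$ is connected at a common point of their domains, then

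$$\partial^s_\varepsilon(G_1+G_2)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\Big(\partial^s_{\varepsilon_1}G_1(\bar x,\bar u)+\partial^s_{\varepsilon_2}G_2(\bar x,\bar v)\Big).\tag{1.1}$$

For cone-convex $F,G,H$, with $G$ nondecreasing and connected at a point of $H(\operatorname{dom}F)$, they deduce [1, Theorem 3.4] that

$$\partial^s_\varepsilon(F+G\circ H)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)}\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar u+A(\bar z)).\tag{1.2}$$

The proof of (1.1) in [1] uses scalar separation and the lattice structure to find a point of $\operatorname{int}(\operatorname{epi}G_1)\cap\operatorname{epi}G_2$. It also transfers the problem to $X\times Y\times Y$ and applies Théra's single-valued sum rule, which itself rests on a sandwich theorem. Formula (1.2) requires a second transfer to a product space.

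A shorter route passes through the existence of linear minorants of convex relations, which is known from the work of Malivert, Penot and Théra [5] and Borwein [6]; see also Zălinescu [7]. Linear minorants are usually obtained in one of two ways. One builds an auxiliary sublinear operator and applies a Hahn–Banach theorem to it, as in [8] and, for real values, [9]. Alternatively, one extends an operator from subspace to subspace, as in [10, 11].

The purpose of this note is to prove (1.1) and (1.2) without either construction. We first enlarge a convex subset of $X\times Y$ to a maximal one, and only then write down the infimum that ordinarily defines the auxiliary sublinear operator. In this order, the infimum is already linear. There is no sublinearity to check, and no extension, separation or sandwich theorem to apply. The whole proof of (1.1) consists of Lemma 3.1 and one application of it.

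The formulas and the statement of Lemma 3.1 are not claimed as new, and several ingredients of the proof are classical. The use of an extremal convex object is akin to the proofs of the Hahn–Banach theorem by cones [12] and by minimal sublinear functionals (König and Simons; see the references in [9, Lemma 3]). The comparison of left and right slopes is the usual one-dimensional step of that theorem. Taking the difference of two arguments is the perturbation used in Fenchel duality, as in [9, Corollary 11]. The supremum that divides $\varepsilon$ is the familiar conjugate-function device of $\varepsilon$-subdifferential calculus [2, 4].

Section 2 fixes the setting. Section 3 proves both rules and shows that normality cannot be omitted. Section 4 recovers the two optimality theorems of [1].

## 2 Preliminaries

Let $X$, $Y$ and $Z$ be real topological vector spaces. All cones contain the origin. The space $Y$ is ordered by a convex cone $K$ with $K\cap -K=\{0\}$, and $y_1\le_K y_2$ means $y_2-y_1\in K$. Our assumption on $Y$ is

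$$(H)\quad\begin{cases}(Y,K)\text{ is order complete: every nonempty set with a lower bound in }Y\text{ has an infimum,}\\ K\text{ is normal: the origin has a basis of open neighborhoods }W\text{ with }W=(W+K)\cap(W-K).\end{cases}$$

By a change of sign, every nonempty set with an upper bound then has a supremum.

For $G:X\rightrightarrows Y$, we write

$$\operatorname{dom}G:=\{x:G(x)\ne\emptyset\},\qquad \operatorname{gr}G:=\{(x,y):y\in G(x)\},\qquad \operatorname{epi}G:=\operatorname{gr}(G+K),$$

where $(G+K)(x):=G(x)+K$. Sums of mappings are taken pointwise, and a sum with an empty term is empty.

**Definition 2.1.** A mapping $G:X\rightrightarrows Y$ is called

1) *$K$-convex* if $\operatorname{epi}G$ is convex;
2) *connected at $x_0$* if it has a selection $g(x)\in G(x)$, defined on a neighborhood of $x_0$, that is continuous at $x_0$.

If $G$ is connected at $x_0$, then so is $G+K$.

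**Definition 2.2.** For $(\bar x,\bar y)\in\operatorname{gr}G$ and $\varepsilon\in K$, the *approximate strong subdifferential* is

$$\partial^s_\varepsilon G(\bar x,\bar y):=\{T\in L(X,Y):\ T(x-\bar x)\le_K y-\bar y+\varepsilon,\quad\forall(x,y)\in\operatorname{gr}G\},$$

where $L(X,Y)$ denotes the space of continuous linear operators.

Replacing $\operatorname{gr}G$ by $\operatorname{epi}G$ in the inequality does not change this set.

## 3 Strong subdifferential calculus rules

### 3.1 Addition

We begin with the construction of the operator.

**Lemma 3.1.** *Assume $(H)$. Let $C\subseteq X\times Y$ be a convex set such that*

*(a) $0\le_K y$ whenever $(0,y)\in C$;*

*(b) $(x,g(x))\in C$ for all $x$ near $0$, for some mapping $g$ continuous at $0$.*

*Then there is $A\in L(X,Y)$ with $A(x)\le_K y$ for all $(x,y)\in C$.*

*Proof.* Convexity and property (a) pass to unions of chains. By Zorn's lemma, $C$ lies in a set $M$ that is maximal among the convex subsets of $X\times Y$ satisfying (a).

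Fix $x\in X$. Let $(tx,y)$ and $(-sx,y')$ belong to $M$, with $s,t>0$; points of both kinds exist by (b). Their convex combination $\big(0,(sy+ty')/(s+t)\big)$ lies in $M$, so $-y'/s\le_K y/t$. Hence

$$A(x):=\inf\{y/t:\ t>0,\ (tx,y)\in M\}\tag{3.1}$$

exists, and $-y'/s\le_K A(x)\le_K y/t$ for all such points. With (a) covering $t=0$, this says that

$$tA(x)\le_K y\qquad\text{whenever } t\in\mathbb R\text{ and }(tx,y)\in M.\tag{3.2}$$

The convex set $M+\mathbb R\,(x,A(x))$ contains $M$. Its points with first coordinate $0$ have the form $(0,y-tA(x))$ with $(tx,y)\in M$, so it satisfies (a) by (3.2). By maximality it equals $M$. Thus, for $x'\in X$, $y\in Y$, $\lambda\in\mathbb R$ and $t>0$,

$$(tx',y)\in M\iff\big(t(x'+\lambda x),\ y+t\lambda A(x)\big)\in M.$$

By (3.1), this gives $A(x'+\lambda x)=A(x')+\lambda A(x)$. So $A$ is linear, and (3.2) with $t=1$ is the required inequality.

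For continuity, take $W$ as in $(H)$ and choose $r>0$ with $\pm r g(0)\in W$. For $x$ near $0$, the inequality at the points $\pm x/r$ gives

$$-r\,g(-x/r)\le_K A(x)\le_K r\,g(x/r).$$

Since $W$ is open and $g$ is continuous at $0$, both outer terms lie in $W$ for $x$ near $0$. For these $x$, we get $A(x)\in(W+K)\cap(W-K)=W$. □

**Theorem 3.1.** *Let $G_1,G_2:X\rightrightarrows Y$ satisfy*

$$(H_1)\quad\begin{cases}(H)\text{ holds, and }G_1,G_2\text{ are }K\text{-convex,}\\ G_1+K\text{ is connected at some }x_0\in\operatorname{dom}G_2.\end{cases}$$

*Then (1.1) holds for all $(\bar x,\bar u)\in\operatorname{gr}G_1$, $(\bar x,\bar v)\in\operatorname{gr}G_2$ and $\varepsilon\in K$.*

*Proof.* The inclusion $\supseteq$ follows by adding the two defining inequalities.

Conversely, let $T\in\partial^s_\varepsilon(G_1+G_2)(\bar x,\bar u+\bar v)$, and put

$$C:=\Big\{\big(x_1-x_2,\ u+v-\bar u-\bar v-T(x_2-\bar x)+\varepsilon\big):\ (x_1,u)\in\operatorname{epi}G_1,\ (x_2,v)\in\operatorname{epi}G_2\Big\}.$$

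This set is convex, being an affine image of $\operatorname{epi}G_1\times\operatorname{epi}G_2$. It satisfies (a), because the case $x_1=x_2$ is the defining inequality of $T$. For (b), fix $x_2=x_0$ and $v\in G_2(x_0)$, and take $x_1=x_0+x$ and $u=g_1(x_0+x)$, where $g_1$ is a local selection of $G_1+K$ continuous at $x_0$.

Let $A$ be given by Lemma 3.1. Its inequality on $C$ can be rearranged as

$$A(x_1-\bar x)-(u-\bar u)\ \le_K\ \varepsilon+(v-\bar v)-(T-A)(x_2-\bar x),\tag{3.3}$$

where $(x_1,u)\in\operatorname{epi}G_1$ and $(x_2,v)\in\operatorname{epi}G_2$ vary independently. The values of the left side therefore have a supremum $\varepsilon_1$, which lies below every value of the right side. The left side equals $0$ at $(\bar x,\bar u)$ and the right side equals $\varepsilon$ at $(\bar x,\bar v)$, so $0\le_K\varepsilon_1\le_K\varepsilon$. Inserting $\varepsilon_1$ between the two sides of (3.3) gives exactly

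$$A\in\partial^s_{\varepsilon_1}G_1(\bar x,\bar u),\qquad T-A\in\partial^s_{\varepsilon-\varepsilon_1}G_2(\bar x,\bar v).\qquad\square$$

**Remark 3.1.** Theorem 3.1 contains [1, Theorem 3.3]. The proof does not use local convexity, the Hausdorff property, the lattice operations, closedness of $K$, or $\operatorname{int}K\neq\emptyset$. In particular, it applies to $Y=L^p[0,1]$, $1\le p<\infty$, with the usual order.

**Remark 3.2.** If $(x_0,y_0)\in\operatorname{int}(\operatorname{epi}G_1)\cap\operatorname{epi}G_2$, the constant $y_0$ is a selection of $G_1+K$ near $x_0$. So Theorem 3.1 also yields the interior-point version [1, Theorem 3.2], provided that $K$ is normal. Normality is not listed in that statement, but its proof uses it through Théra's theorem. The next example shows that it cannot be omitted from either version.

**Example 3.1.** Let $X=\ell^\infty$ with the supremum norm, and let $f$ be a discontinuous linear functional on $X$. Let $Y$ be $\ell^\infty$ with the norm $\|y\|_\infty+|f(y)|$, ordered by the cone $K$ of nonnegative sequences. Then $(Y,K)$ is an order complete lattice, $K$ is closed, and $e=(1,1,\dots)\in\operatorname{int}K$. Consider the $K$-convex mappings

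$$G_1(x):=x+K,\qquad G_2(x):=\{-x\}.$$

The constant $e$ is a selection of $G_1$ near $0$, and $(0,e)\in\operatorname{int}(\operatorname{epi}G_1)\cap\operatorname{epi}G_2$. Since $(G_1+G_2)(x)=K$, we have $0\in\partial^s_0(G_1+G_2)(0,0)$. However, a linear operator $A$ with $A(x)\le_K x$ for all $x$ is the identity, which is not continuous from $X$ to $Y$. Hence $\partial^s_0G_1(0,0)=\emptyset$, and (1.1) fails.

### 3.2 Composition

Let $Q\subseteq Z$ be a convex cone, and consider $F:X\rightrightarrows Y$, $H:X\rightrightarrows Z$ and $G:Z\rightrightarrows Y$. The epigraph and the convexity of $H$ refer to $Q$, and

$$(G\circ H)(x):=\bigcup_{z\in H(x)}G(z).$$

**Definition 3.1.** The mapping $G$ is *$(Q,K)$-nondecreasing* if $G(z+q)\subseteq G(z)+K$ for all $z\in Z$ and $q\in Q$.

The composition rule follows from the sum rule on $Z$ itself.

**Theorem 3.2.** *Suppose that*

$$(H_2)\quad\begin{cases}(H)\text{ holds, }F\text{ and }G\text{ are }K\text{-convex, and }H\text{ is }Q\text{-convex,}\\ G\text{ is }(Q,K)\text{-nondecreasing,}\\ G+K\text{ is connected at some }b\in H(a),\text{ where }a\in\operatorname{dom}F.\end{cases}$$

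*Then (1.2) holds for all $(\bar x,\bar u)\in\operatorname{gr}F$, $(\bar x,\bar z)\in\operatorname{gr}H$, $(\bar z,\bar v)\in\operatorname{gr}G$ and $\varepsilon\in K$.*

*Proof.* For $T\in L(X,Y)$, membership in $\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar u+A(\bar z))$ means that

$$T(x-\bar x)\le_K u-\bar u+A(z-\bar z)+\varepsilon_1,\qquad\forall x\in X,\ u\in F(x),\ z\in H(x).\tag{3.4}$$

If $A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)$, then $A(z-\bar z)\le_K v-\bar v+\varepsilon_2$ for $v\in G(z)$. Substituting this in (3.4) proves $\supseteq$.

Conversely, let $T\in\partial^s_\varepsilon(F+G\circ H)(\bar x,\bar u+\bar v)$, and define $\Phi:Z\rightrightarrows Y$ by

$$\Phi(z):=\{u-T(x-\bar x):\ (x,u)\in\operatorname{epi}F,\ (x,z)\in\operatorname{epi}H\}.$$

The set $\operatorname{epi}\Phi=\operatorname{gr}\Phi$ is an affine image of a convex set of triples $(x,u,z)$, so $\Phi$ is $K$-convex. Also, $\bar u\in\Phi(\bar z)$ and $b\in\operatorname{dom}\Phi$.

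For $(x,z)\in\operatorname{epi}H$, monotonicity gives $G(z)\subseteq(G\circ H)(x)+K$. The defining inequality of $T$ therefore shows that $0\in\partial^s_\varepsilon(G+\Phi)(\bar z,\bar v+\bar u)$. By Theorem 3.1, there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$ and an operator $A$ such that

$$A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v),\qquad -A\in\partial^s_{\varepsilon_1}\Phi(\bar z,\bar u).$$

The second relation, evaluated at $(z,u-T(x-\bar x))\in\operatorname{gr}\Phi$, is (3.4). □

This contains [1, Theorem 3.4], so both main results are now proved. For their consequences we need the usual positivity of subgradients (compare [1, Lemma 3.1]). Put $L_+(Z,Y):=\{A\in L(Z,Y):A(Q)\subseteq K\}$.

**Lemma 3.2.** *Assume $(H)$, and let $G$ be $(Q,K)$-nondecreasing. Then $\partial^s_\varepsilon G(\bar z,\bar v)\subseteq L_+(Z,Y)$ for all $(\bar z,\bar v)\in\operatorname{gr}G$ and $\varepsilon\in K$.*

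*Proof.* Let $A\in\partial^s_\varepsilon G(\bar z,\bar v)$ and $q\in Q$. For every integer $n\ge1$ we have $(\bar z-nq,\bar v)\in\operatorname{epi}G$, so $-nA(q)\le_K\varepsilon$. Hence $\sigma:=\sup_{n\ge1}(-nA(q))$ exists. Since $-(n+1)A(q)\le_K\sigma$ for all $n$, we get $\sigma\le_K\sigma+A(q)$, that is, $A(q)\in K$. □

**Corollary 3.1.** *In the setting of Theorem 3.2, suppose also that $F$ or $H$ is connected at a point of $\operatorname{dom}F\cap\operatorname{dom}H$. Then*

$$\partial^s_\varepsilon(F+G\circ H)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2,\varepsilon_3\in K\\ \varepsilon_1+\varepsilon_2+\varepsilon_3=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_3}G(\bar z,\bar v)}\Big(\partial^s_{\varepsilon_1}F(\bar x,\bar u)+\partial^s_{\varepsilon_2}(A\circ H)(\bar x,A(\bar z))\Big).$$

*Proof.* Each $A$ in (1.2) belongs to $L_+(Z,Y)$. Hence

$$\operatorname{epi}(A\circ H)=\{(x,A(z)+k):(x,z)\in\operatorname{epi}H,\ k\in K\},$$

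which is convex. Moreover, $A\circ H$ has the same domain as $H$ and is connected wherever $H$ is. Apply Theorem 3.1 to $F+A\circ H$ in (1.2). □

## 4 Application to vector set optimization problems

We finish by deriving [1, Theorems 4.1 and 4.2] under $(H)$, using the same indicator reduction as that paper.

Let $F:X\rightrightarrows Y$, $S\subseteq X$ and $\varepsilon\in K$. A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x\in S$ is a *strong $\varepsilon$-minimizer of $F$ on $S$* if $\bar y\le_K y+\varepsilon$ for all $x\in S$ and $y\in F(x)$. Let $R^v_S$ take the value $\{0_Y\}$ on $S$ and $\emptyset$ elsewhere. Strong $\varepsilon$-minimality then reads

$$0\in\partial^s_\varepsilon(F+R^v_S)(\bar x,\bar y).\tag{4.1}$$

The mapping $R^v_S$ is $K$-convex when $S$ is convex, and it is connected at every interior point of $S$. Its subdifferential is

$$\partial^s_\varepsilon R^v_S(\bar x,0_Y)=N^v_\varepsilon(\bar x,S):=\{A\in L(X,Y):A(x-\bar x)\le_K\varepsilon,\ \forall x\in S\}.$$

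**Theorem 4.1.** *Assume $(H)$. Let $F$ be $K$-convex, $S$ convex, $\bar x\in S$, $\bar y\in F(\bar x)$ and $\varepsilon\in K$. Suppose that $\operatorname{dom}F\cap\operatorname{int}S\ne\emptyset$, or that $F$ is connected at a point of $S$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer of $F$ on $S$ if and only if there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$ and $A\in\partial^s_{\varepsilon_1}F(\bar x,\bar y)$ with $-A\in N^v_{\varepsilon_2}(\bar x,S)$.*

*Proof.* Apply Theorem 3.1 to (4.1), with $G_1=R^v_S$ in the first case and $G_1=F$ in the second. □

Now let $H:X\rightrightarrows Z$, and consider the feasible set $D:=\{x\in S:H(x)\cap-Q\ne\emptyset\}$.

**Theorem 4.2.** *Assume $(H)$. Let $F$ be $K$-convex, $H$ be $Q$-convex and $S$ be convex, and suppose that $H(a)\cap\operatorname{int}(-Q)\ne\emptyset$ for some $a\in S\cap\operatorname{dom}F$. Let $\bar x\in S$, $\bar y\in F(\bar x)$, $\bar z\in H(\bar x)\cap-Q$ and $\varepsilon\in K$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer of $F$ on $D$ if and only if there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$ and $A\in L_+(Z,Y)$ such that*

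*(a) $-\varepsilon_2\le_K A(\bar z)\le_K0$;*

*(b) $0\in\partial^s_{\varepsilon_1}(F+R^v_S+A\circ H)(\bar x,\bar y+A(\bar z))$.*

*Proof.* We have $F+R^v_D=(F+R^v_S)+R^v_{-Q}\circ H$. The mapping $F+R^v_S$ has the convex epigraph $\operatorname{epi}F\cap(S\times Y)$. The mapping $R^v_{-Q}$ is $K$-convex and connected at a point of $H(a)$. It is also nondecreasing, since $z+q\in-Q$ and $q\in Q$ imply $z\in-Q$.

By (4.1) and Theorem 3.2, minimality is therefore equivalent to (b) for some $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$ and some $A\in\partial^s_{\varepsilon_2}R^v_{-Q}(\bar z,0_Y)$. The last relation means that

$$-A(q)-A(\bar z)\le_K\varepsilon_2,\qquad\forall q\in Q.$$

It holds if $A\in L_+(Z,Y)$ satisfies (a). Conversely, it implies $A\in L_+(Z,Y)$ by Lemma 3.2, and then (a) follows from the choice $q=0$ and from $\bar z\in-Q$. □

**Tab. 1: Notation**

| Symbol | Meaning |
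|---|---|
| $K$, $Q$ | Ordering cones of $Y$ and $Z$ |
| $\operatorname{dom}G$, $\operatorname{gr}G$, $\operatorname{epi}G$ | Domain, graph and epigraph of $G$ |
| $L(X,Y)$ | Continuous linear operators from $X$ to $Y$ |
| $L_+(Z,Y)$ | Operators in $L(Z,Y)$ that map $Q$ into $K$ |
| $\partial^s_\varepsilon G(\bar x,\bar y)$ | Approximate strong subdifferential |
| $R^v_S$ | Set-valued indicator of $S$ |
| $N^v_\varepsilon(\bar x,S)$ | Set of $\varepsilon$-normal operators to $S$ at $\bar x$ |

## References

[1] E. M. Echchaabaoui, M. Laghdir, Approximate strong subdifferential calculus for convex set-valued mappings and applications to set optimization, *Graduate Journal of Mathematics*, vol. 10, no. 1, pp. 39–55, 2025.

[2] S. S. Kutateladze, Convex ε-programming, *Soviet Mathematics Doklady*, vol. 20, pp. 391–393, 1979.

[3] M. Théra, Subdifferential calculus for convex operators, *Journal of Mathematical Analysis and Applications*, vol. 80, pp. 78–91, 1981.

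[4] J.-B. Hiriart-Urruty, ε-subdifferential calculus, in: *Convex Analysis and Optimization*, Research Notes in Mathematics, vol. 57, Pitman, pp. 43–92, 1982.

[5] C. Malivert, J.-P. Penot, M. Théra, Un prolongement du théorème de Hahn–Banach, *Comptes Rendus de l'Académie des Sciences de Paris, Série A*, vol. 286, pp. 165–168, 1978.

[6] J. M. Borwein, A Lagrange multiplier theorem and a sandwich theorem for convex relations, *Mathematica Scandinavica*, vol. 48, pp. 189–204, 1981.

[7] C. Zălinescu, Hahn–Banach extension theorems for multifunctions revisited, *Mathematical Methods of Operations Research*, vol. 68, pp. 493–508, 2008.

[8] M. Valadier, Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné, *Mathematica Scandinavica*, vol. 30, pp. 65–74, 1972.

[9] S. Simons, The asymmetric sandwich theorem, arXiv:1108.5604, 2011.

[10] J. Zowe, Sandwich theorems for convex operators with values in an ordered vector space, *Journal of Mathematical Analysis and Applications*, vol. 66, pp. 282–296, 1978.

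[11] C. P. Niculescu, O. Olteanu, A note on the isotonic vector-valued convex functions, arXiv:2005.01088, 2020.

[12] J. L. Kelley, I. Namioka et al., *Linear Topological Spaces*, Van Nostrand, Princeton, 1963.
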